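# The validity of planar predictions of neuronal bistability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bistability of a conductance-based model is usually predicted from a planar phase portrait, in which all slow gates take their steady-state values at one common potential. We determine for which gates this prediction is valid. Our models have one fast variable, any number of first-order slow gates with fixed feedback signs, and a large time-scale separation. The planar conditions imply coexistence of rest and sustained oscillation, for every admissible ionic current, if and only if the gates are ordered in an explicit sense. For Boltzmann gates with equal slopes and constant time constants, this means that every positive-feedback gate is at least as slow, and has at least as high a half-activation, as every negative-feedback gate. The oscillation contains fast spikes when, for example, the current is affine in the gates or the gates are linear filters; we do not prove that it is periodic. For any unordered gates we construct an ohmic model that is monostable in the singular limit although its planar reduction is bistable. When there is a single positive-feedback gate and it is the slowest, we also find the optimal correction of the planar test.

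## 1 Introduction

Much of what is understood about excitable cells comes from planar phase portraits. A conductance-based model is brought to the plane by tying its slow gates to each other, either with a fitted relation [13] or through a common equivalent potential [10]. When the model has both slow negative and slow positive feedback, the result is the transcritical phase portrait of [3, 5], in which rest and spiking coexist however large the time-scale separation. This portrait underlies the balance equation of [7] and the design of circuits by I-V curve shaping [12]. Both methods predict dynamics from static curves that do not involve the slow time constants.

Cirillo and Sepulchre [2] asked what becomes of this picture when the two feedbacks are carried by distinct variables. They described rest-spike bistability in a model with two slow gates, starting from numerically computed slow dynamics, and interpreted the planar portraits as sections of its critical manifold. These sections are not invariant in general. It therefore remained open whether bistability of a section implies bistability of the model.

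We answer this question for models with one fast variable and any number of first-order slow gates, each with a fixed feedback sign. For sufficiently large time-scale separation we obtain three results.

i) If the gates satisfy two explicit inequalities, which we call being *ordered*, the planar conditions imply that rest coexists with a sustained oscillation in the full model. Under an additional hypothesis, which covers currents affine in the gates and circuits built from linear filters, the oscillation contains fast spikes.

ii) The order is necessary. For any other gates there is an ohmic model that satisfies the planar conditions and is monostable in the singular limit.

iii) If there is a single positive-feedback gate and it is the slowest, the test can be repaired for arbitrary activation curves, and the repair cannot be improved. For constant time constants it replaces the steady-state relation between the gates by its concave envelope.

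We know of no earlier necessary and sufficient condition of this kind. Reduction by equivalent potentials is perturbative and requires the merged variables to evolve similarly [10, 16]. Its accuracy is usually assessed by simulation [1, 8]. The global analysis in [5] is planar. The analysis in [7] locates a transcritical bifurcation in any dimension, but the associated bistability is observed numerically, as is its loss when calcium activation is made fast [6]. In our results the time constants can be arbitrarily far apart, and trajectories need not approach the planar section. The main tool is an invariant cone, a standard device for monotone systems [14], although our models are not monotone.

Section 2 introduces the model and states the main theorem. Section 3 studies the reduced dynamics, and Section 4 proves bistability and monostability. Section 5 gives the corrected test, and Section 6 relates the results to the transcritical bifurcation and to I-V curves. Section 7 concludes. Details of the monostable example are in two appendices.

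## 2 A Model and Its Planar Reduction

We study the system

$$
\varepsilon\dot v=i-I(v,x),\qquad \dot x_j=\lambda_j(v)\,\big(S_j(v)-x_j\big),\qquad j\in\mathcal N\cup\mathcal P, \tag{1}
$$

where $\mathcal N$ and $\mathcal P$ are disjoint, finite and nonempty. The voltage range is normalized to $[-1,1]$, and the state space is

$$\mathcal B=[-1,1]\times\prod_j[S_j(-1),S_j(1)].$$

All functions are real analytic near their closed domains, with $\lambda_j>0$ and $S_j'>0$. An inactivation variable $h$ is included as $1-h$. Writing $\partial_j=\partial/\partial x_j$, we call $(I,i)$ *admissible* if, on $\mathcal B$,

$$
\partial_jI\ge0\ \ (j\in\mathcal N),\qquad \partial_kI\le0\ \ (k\in\mathcal P),\qquad I(-1,x)<i<I(1,x). \tag{2}
$$

Thus gates in $\mathcal N$ provide negative feedback, gates in $\mathcal P$ provide positive feedback, and $\mathcal B$ is positively invariant. A current is *ohmic* if

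$$
I=c(v)+\sum_{j\in\mathcal N}\phi_j(x_j)(v+1)+\sum_{k\in\mathcal P}\phi_k(x_k)(v-1) \tag{3}
$$

with nonnegative, nondecreasing conductances $\phi_j,\phi_k$. The model of [2] has this form, with two gates, linear conductances and constant rates.

The planar reduction sets $x=S(s)$ for a single potential $s$:

$$
\varepsilon\dot v=i-J(v,s),\qquad \dot s=v-s,\qquad J(v,s)=I(v,S(s)). \tag{4}
$$

A positive factor in the equation for $s$ would make no difference below. Fixed points of both (1) and (4) are determined by the steady-state curve $i_\infty(v)=J(v,v)$. They lie on an attracting or a repelling branch of the critical manifold according to the sign of $g(v)=J_v(v,v)$. The planar conditions for bistability are the following.

- **(P1)** There is $v_l$ with $i_\infty(v_l)=i$, $i_\infty'(v_l)>0$ and $g(v_l)>0$.
- **(P2)** There is $a\in(v_l,1)$ with $J(v,a)<i$ for all $v\le a$.
- **(P3)** The equation $i_\infty(v)=i$ has exactly one solution $v_h$ in $[a,1]$, and $g(v_h)<0<i_\infty'(v_h)$.

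The first condition gives a resting state. The second keeps singular trajectories of (4) in $s>a$, where by the third the only fixed point is a source. If a planar relaxation cycle lies above the resting value of $s$ and leaves the lowest branch at a regular fold, then (P2) holds with $a$ just below the value of $s$ at that fold. The conditions thus describe the bistable portrait of [5]. We denote by $e_l$ and $e_h$ the fixed points of (1) with voltages $v_l$ and $v_h$.

We call (1) *robustly bistable* if there are $A>0$ and nonempty open sets $U_l,U_h\subset\mathcal B$, all independent of $\varepsilon$, with the following properties for small $\varepsilon$. The point $e_l$ is asymptotically stable and attracts $U_l$. The set $U_h$ lies in a compact trapping region that excludes $e_l$, and almost every trajectory in this region satisfies

$$\limsup_{t\to\infty}v-\liminf_{t\to\infty}v\ge A .$$

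We call (1) *rest-spike bistable* if these trajectories also satisfy $\limsup_{t\to\infty}\varepsilon|\dot v|\ge A$. Since $I$ is Lipschitz, the voltage then makes infinitely many excursions of size bounded below, each in time $O(\varepsilon)$.

We call (1) *monostable in the singular limit* if almost every initial condition is attracted to $e_l$ for all sufficiently small $\varepsilon$. The bound on $\varepsilon$ may depend on the initial condition. This property excludes robust bistability.

The order condition involves only the gates. Let

$$
\Phi_j(v,b)=\frac{\lambda_j(v)\,\big(S_j(v)-S_j(b)\big)}{\lambda_j(b)\,S_j'(b)} . \tag{5}
$$

This is the initial velocity of gate $j$ after a voltage step from $b$ to $v$, normalized by its response to small steps. The gates are *ordered* if, for all $k\in\mathcal P$, $j\in\mathcal N$ and $v,b\in[-1,1]$,

$$
\textbf{(O1)}\quad\lambda_k(v)\le\lambda_j(v),\qquad\qquad\textbf{(O2)}\quad\Phi_k(v,b)\ge\Phi_j(v,b).
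$$

For constant rates, (O2) says that $S_k\circ S_j^{-1}$ lies above its tangents, that is, it is convex. For Boltzmann curves with equal slope factors, this holds exactly when the half-activation of gate $k$ is at least that of gate $j$.

**Theorem 1.** *Fix the gates.*

*(a) If they are ordered, then (1) is robustly bistable for every admissible $(I,i)$ satisfying (P1)–(P3). It is rest-spike bistable if, in addition, one of the following holds:*

- **(S1)** *There is $K\ge1$ such that $|\partial_jI(v,x)|\le K|\partial_jI(v,y)|$ for every gate $j$ and all $(v,x),(v,y)\in\mathcal B$, and such that $\lambda_j\ge K^2\lambda_k$ for $j\in\mathcal N$, $k\in\mathcal P$.*
- **(S2)** *The function $\Phi_j$ is the same for all gates.*

*(b) If they are not ordered, there is an admissible ohmic current satisfying (P1)–(P3) for which (1) is monostable in the singular limit.*

For ordered gates, (S1) holds with $K=1$ whenever $I$ is affine in $x$. Condition (S2) holds for constant rates and proportional activation curves, whatever the current.

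## 3 Reduced Dynamics

Setting $\varepsilon=0$ in (1) gives the reduced system

$$
I(v,x)=i,\qquad\dot x_j=\lambda_j(v)\big(S_j(v)-x_j\big). \tag{6}
$$

We start with its fixed points.

**Lemma 1.** *Assume (O1). A fixed point with $g\ne0$ and $i_\infty'>0$ is hyperbolic for (6). It is stable if $g>0$.*

*Proof.* Evaluate all functions at the fixed point and put $g_j=S_j'\,\partial_jI$. An eigenvalue $\mu$ with $\operatorname{Re}\mu\ge0$ must be a zero of

$$Y(\mu)=g+\sum_j\frac{g_j\lambda_j}{\mu+\lambda_j}.$$

With $\lambda=\max_{k\in\mathcal P}\lambda_k$ we have

$$
(\mu+\lambda)Y(\mu)=\lambda\, i_\infty'+g\mu+\sum_jg_j(\lambda_j-\lambda)\frac{\mu}{\mu+\lambda_j}.
$$

By (2) and (O1), each $g_j(\lambda_j-\lambda)$ is nonnegative. The real part of the right side is therefore at least $\lambda i_\infty'+g\operatorname{Re}\mu$. This is positive on the imaginary axis and, if $g>0$, on the closed right half-plane. ∎

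We use the following standard consequence of Fenichel's theorem [4].

**(F)** Suppose that a fixed point has $g\neq0$ and is hyperbolic for (6). For small $\varepsilon$ it is hyperbolic for (1), and a neighborhood independent of $\varepsilon$ contains no other complete trajectory. It is unstable if $g<0$. If $g>0$ and it is stable for (6), then it is stable for (1) and attracts a neighborhood independent of $\varepsilon$.

The global analysis rests on a comparison between gates. Given gate values $\xi$ and weights $\theta_j>0$, put

$$
z_j=\theta_j(x_j-\xi_j),\qquad H_j(v)=\theta_j\lambda_j(v)\big(S_j(v)-\xi_j\big). \tag{7}
$$

Then $\dot z_j=H_j-\lambda_jz_j$, so along any voltage signal

$$
\frac{d}{dt}(z_j-z_k)=H_j-H_k-\lambda_j(z_j-z_k)-(\lambda_j-\lambda_k)z_k . \tag{8}
$$

We call $\xi$ a *corner at level $b$* if $\xi_k=S_k(b)$ for all $k\in\mathcal P$, and the weights can be chosen so that $H_j\le H_k$ on $[-1,1]$ for all $j\in\mathcal N$, $k\in\mathcal P$. Under (O2), the point $S(b)$ is a corner for every $b$, with $H_j=\Phi_j(\cdot,b)$.

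We also need a compactness property. Let $(v_m,x_m):\mathbb R\to\mathcal B$ be continuous curves that satisfy the gate equations, with $\sup_t|I(v_m,x_m)-i|\to0$. Then *a subsequence converges locally uniformly to a continuous solution of (6).* Indeed, the $x_m$ are uniformly Lipschitz. If the $v_m$ were not locally equicontinuous, a subsequence would cross a fixed voltage interval in times tending to zero. In the limit, $I(\cdot,x)-i$ would vanish on that interval for some $x$, contradicting analyticity and (2). The Arzelà–Ascoli theorem now applies.

The next lemma excludes oscillations without jumps.

**Lemma 2.** *Assume ordered gates, (P3), and either (S1) or (S2). The only continuous solution $\mathbb R\to\mathcal B$ of (6) with $x_k\ge S_k(a)$ for all $k\in\mathcal P$ is $e_h$.*

*Proof.* The set $\Lambda$ of such solutions is compact and invariant under time shifts. The extrema below are therefore attained, and we may place them at $t=0$. By (P3), $i_\infty-i$ has the sign of $v-v_h$ on $[a,1]$.

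Let $b\ge a$ be the minimum of $S_k^{-1}(x_k)$ over $\Lambda$, time and $k\in\mathcal P$. Use (7) with the corner $S(b)$. All $z_k$ with $k\in\mathcal P$ are nonnegative, so (8) gives

$$\frac{d}{dt}(z_j-z_k)\le-\lambda_j(z_j-z_k),\qquad j\in\mathcal N.$$

Solutions are bounded in backward time, hence $z_j\le z_k$. At the minimum, $z_k=\dot z_k=0$ for some $k\in\mathcal P$. There $v=b$, the gates in $\mathcal N$ are at most $S_j(b)$, and those in $\mathcal P$ are at least $S_k(b)$. By (2), $i=I(b,x)\le i_\infty(b)$. Thus $b\ge v_h$.

Under (S2) we have $H_j=H_k$, and the same argument with reversed inequalities applies to the maximum of $S_k^{-1}(x_k)$. That maximum is therefore at most $v_h$.

Under (S1), let $d$ be the maximum of $v$ over $\Lambda$ and time. The gate equations give $x_j\le S_j(d)$ for every gate. Take a solution with $v(0)=d$, and put $Q=\sum_j\partial_jI\,\dot x_j$ at $t=0$. Continuity of $v$ gives

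$$I(v(t),x(0))-i=-tQ+o(t).$$

The left side cannot take both signs near $t=0$, because $v(t)\le d$ and $d$ is an isolated zero of $I(\cdot,x(0))-i$. Hence $Q=0$.

Let $\bar I_j$ be the mean of $\partial_jI(d,\cdot)$ on the segment from $x(0)$ to $S(d)$, and let $\lambda=K\max_{k\in\mathcal P}\lambda_k(d)$. By (2) and (S1), $\lambda_j\partial_jI\ge\lambda\bar I_j$ for every gate. Therefore

$$
0=Q\ge\lambda\sum_j\bar I_j\,\big(S_j(d)-x_j(0)\big)=\lambda\,\big(i_\infty(d)-i\big),
$$

and $d\le v_h$.

In both cases $x_k\equiv S_k(v_h)$ for $k\in\mathcal P$. This forces $v\equiv v_h$, and then $x\equiv S(v_h)$ by boundedness. ∎

## 4 Rest-spike bistability

### 4.1 Bistability

A corner is the vertex of a convex cone, defined by $z_k\ge0$ and $z_j\le z_k$. By (8), no voltage signal can drive the gates out through a face $z_j=z_k$. On a face $z_k=0$, the ionic current is at most its value at the vertex. Testing the current at the vertex therefore controls the entire cone.

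**Proposition 1.** *Let $(I,i)$ be admissible, and assume (O1), (P1) and (P3), with $a\in(v_l,1)$. If a corner $\xi$ at level $a$ satisfies*

$$
I(v,\xi)<i\quad\text{for all }v\le a, \tag{9}
$$

*then (1) is robustly bistable.*

*Proof.* Throughout, $j\in\mathcal N$ and $k\in\mathcal P$. By (2), (9) and continuity, there are $a'\in(a,1)$ and $\gamma,\mu>0$ such that

$$I(v,x)\le i-\gamma\quad\text{whenever } v\le a',\ \text{all }z_k\ge0,\ \text{all }z_j\le2\mu .$$

Choose $C$ with $C\gamma>\max_k\max_{\mathcal B}|\dot z_k|$. For $2C\varepsilon\le\mu$ define

$$
T_\varepsilon=\big\{(v,x)\in\mathcal B:\ z_k\ge0,\ \ z_k\ge C\varepsilon(a'-v),\ \ z_j\le z_k+\mu\ \text{ for all }j,k\big\}. \tag{10}
$$

The vector field points strictly inward on each of the three types of faces.

- If $z_j=z_k+\mu$, then (8) gives $\frac{d}{dt}(z_j-z_k)\le-\lambda_j\mu<0$.
- If $z_k=0$, then $v\ge a'>a$, so $\dot z_k=H_k(v)>0$.
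- If $z_k=C\varepsilon(a'-v)$, then $v\le a'$ and $z_k\le\mu$, so all $z_j\le2\mu$. Hence $\varepsilon\dot v\ge\gamma$ and $\frac{d}{dt}(z_k+C\varepsilon v)>0$.

Thus $T_\varepsilon$ is a trapping region in $\mathcal B$. It contains the open set $U_h$ on which all $z_k>\mu$ and all $z_j<\mu$, and this set is nonempty if $\mu$ is small. It excludes $e_l$ because $v_l<a$. By Lemma 1 and (F), $e_l$ attracts a fixed neighborhood $U_l$, and $e_h$ is hyperbolic and unstable. The trajectories converging to $e_h$ therefore form a null set.

Every other trajectory in $T_\varepsilon$ has an $\omega$-limit set different from $\{e_h\}$. Suppose that the voltage ranges of such sets have no uniform lower bound on their length as $\varepsilon\to0$. Then there are $\varepsilon_m\to0$ and compact invariant sets $\Omega_m\subset T_{\varepsilon_m}$, different from $\{e_h\}$, whose voltage ranges shrink to a point $b$.

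The gate equations imply $\Omega_m\to\{(b,S(b))\}$, and (10) gives $b\ge a$. At a maximum of $v$ on $\Omega_m$ we have $I=i$, so $i_\infty(b)=i$. Hence $b=v_h$, which contradicts the isolation of $e_h$ in (F). ∎

For ordered gates, $S(a)$ is a corner and (9) is (P2). This proves the first statement of Theorem 1(a). The proof makes no assumption on folded singularities or on the number of branches of the critical manifold.

### 4.2 Spikes

Now assume also (S1) or (S2), and suppose that the bound on $\varepsilon|\dot v|$ fails. Then there are $\varepsilon_m\to0$ and $\omega$-limit sets $\Omega_m\subset T_{\varepsilon_m}$, different from $\{e_h\}$, with

$$\max_{\Omega_m}|I-i|\to0 .$$

By (F), each $\Omega_m$ has a point outside a fixed neighborhood of $e_h$. The complete trajectories through these points have a subsequence converging to a continuous solution of (6). This solution satisfies $x_k\ge S_k(a)$ for $k\in\mathcal P$ and is not $e_h$, contrary to Lemma 2. Theorem 1(a) is proved.

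### 4.3 Monostability

For the converse we use one gate $n\in\mathcal N$ and one gate $p\in\mathcal P$. All other gates receive zero conductance. They converge whenever $v$ does, so we omit them and write $x=(n,p)$. Given $\xi$, let

$$h_j(v)=\lambda_j(v)\big(S_j(v)-\xi_j\big).$$

**Proposition 2.** *Suppose that one of the following holds.*

*(A) There are $-1<u<a<w<1$ and gate values $\xi_p=S_p(a)$, $\xi_n\ge S_n(a)$ with*

$$
\frac{h_n(u)}{h_p(u)}<\frac{h_n(w)}{h_p(w)}. \tag{11}
$$

*(B) $\lambda_p(u)>\lambda_n(u)$ for some $u\in(-1,1)$.*

*Then there is an admissible ohmic current, with $i=0$, that satisfies (P1), (P3) and (9) with $v_l<a$, and for which (1) is monostable in the singular limit. In case (B) this holds for a suitable $a$, with $\xi=S(a)$.*

This implies Theorem 1(b). Failure of (O1) gives case (B). If (O2) fails, then $\Phi_n(v,a)>\Phi_p(v,a)$ for some distinct $v,a\in(-1,1)$. Take $\xi=S(a)$. The ratio $h_n/h_p$ extends continuously to $a$, with a value $\rho_0$ such that $h_n(v)>\rho_0h_p(v)$. If $v>a$, then (11) holds with $w=v$ and $u$ close to $a$. If $v<a$, it holds with $u=v$ and $w$ close to $a$.

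*Proof.* We construct a model whose voltage switches between values near $u$ and $w$. Fix

$$-1<u<a_0<a<a_1<a_2<w<1,\qquad S_n(a_1)>\xi_n,$$

with the free values specified below. Write $s_n=S_n^{-1}(n)$ and $s_p=S_p^{-1}(p)$. For a small $\eta>0$ define

$$
\begin{aligned}
I&=W(v)+L(v,x),\\
W&=e^{(v-w)/\eta}-e^{(u-v)/\eta},\\
L&=1-\alpha(n)(1+v)+\beta(p)(1-v),
\end{aligned} \tag{12}
$$

where

$$
\alpha=\frac1{1+u}\Big(\frac{1+u}{1+w}\Big)^{\frac{s_n-a_1}{a_2-a_1}},\qquad
\beta=\frac{\bar\beta}{1+e^{(s_p-a_0)/\eta}},\qquad
\bar\beta=\frac{8\max\alpha}{1-w}.
$$

This current has the form (3), with conductances $\max\alpha-\alpha(n)$ and $\bar\beta-\beta(p)$. It is admissible for small $\eta$. We have $\alpha(1+u)=1$ at $s_n=a_1$ and $\alpha(1+w)=1$ at $s_n=a_2$, where both expressions are products. Also, $L\ge1$ whenever $v\le w$ and $\beta\ge\bar\beta/4$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $x$. We fix $\eta$ before letting $\varepsilon\to0$.

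The function $I_v=W'-\alpha-\beta$ is strictly convex in $v$. For small $\eta$ it has exactly two zeros $v_\pm(x)\in(u,w)$, with $v_-\to u$, $v_+\to w$ and $W(v_\pm)=O(\eta)$. The critical values $f_\pm(x)=I(v_\pm(x),x)$ satisfy

$$
f_-=L(u,x)+o(1),\qquad f_+=L(w,x)+o(1). \tag{13}
$$

The critical manifold is thus N-shaped. Its lower branch lies over $\{f_-\ge0\}$ and has $v=u+o(1)$. Its upper branch lies over $\{f_+\le0\}$ and has $v=w+o(1)$.

A singular trajectory follows (6) on these two branches and jumps to the opposite branch at a fold. We call it *regular* if $\nabla_xI\cdot\dot x\ne0$ at every fold point that it reaches. Appendix A verifies (P1), (P3) and (9). It also shows that every singular trajectory entering $R=\{s_p\le a_0\}$ converges to $e_l$. Appendix B shows that almost every initial condition has a regular singular trajectory, and transfers its convergence to (1). It remains to choose the constants so that every regular singular trajectory enters $R$.

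*Case (A).* Both sides of (11) are positive, so $S_n(w)>\xi_n$. Choose $\rho$ strictly between them. Then $\rho h_p-h_n<0$ at both $u$ and $w$. The function $D=\rho p-n$ satisfies

$$
\dot D=\rho h_p(v)-h_n(v)-\rho\lambda_p(v)(p-\xi_p)+\lambda_n(v)(n-\xi_n).
$$

Hence there is $\delta>0$ such that $\dot D\le-\delta$ whenever $v$ is within $\delta$ of $u$ or $w$, $p\ge\xi_p-\delta$ and $n\le\xi_n+\delta$. Choose the remaining constants with

$$S_p(a_0)>\xi_p-\delta,\qquad \xi_n<S_n(a_1)<S_n(a_2)<\xi_n+\delta .$$

For small $\eta$, (13) gives $f_+>0$ wherever $n\ge\xi_n+\delta$. Only the lower branch exists there, and $n$ decreases at a rate bounded away from zero. So $n\le\xi_n+\delta$ from some time on. After that time $\dot D\le-\delta$ until the trajectory enters $R$. Since $D$ is bounded, it does enter $R$.

*Case (B).* Fix $u<a_2<w<1$. Clamp the voltage at $u$ and start from $s_p=1$, $s_n=a_2$. The two gates reach a level $s\in(u,a_2)$ at the times

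$$
t_p(s)=\frac1{\lambda_p(u)}\log\frac{S_p(1)-S_p(u)}{S_p(s)-S_p(u)},\qquad
t_n(s)=\frac1{\lambda_n(u)}\log\frac{S_n(a_2)-S_n(u)}{S_n(s)-S_n(u)}.
$$

As $s\downarrow u$, their ratio tends to $\lambda_n(u)/\lambda_p(u)<1$. We can therefore choose $a$ near $u$, then $a_0,a_1$ near $a$, and a time $t_*$ with $t_p(a_0)<t_*<t_n(a_1)$.

Suppose that a regular singular trajectory never enters $R$. It cannot stay on the lower branch, since $u<a_0$. So it jumps up, and at that point

$$f_+=-(\alpha+\beta)(w-u)+o(1),$$

which is negative and bounded away from zero.

On the upper branch, $s_p$ increases at a rate bounded below while $s_p\le a$, and $\beta=o(1)$ once $s_p\ge a$. Thus $\beta$ increases by at most $o(1)$, while $\alpha$ varies at a bounded rate. By (13), the upper phase lasts at least a positive time independent of $\eta$. After this time $s_p-a_0$ is bounded away from zero, so $\beta=o(1)$. Since $w>a_2$, the upper phase ends, and (13) shows that it ends at $s_n=a_2+o(1)$.

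Back on the lower branch, the gates follow the clamp at $u$ up to an error $o(1)$. For a time $t_*$, the difference $s_n-a_1$ stays positive and bounded away from zero. Hence $f_->0$ and no jump occurs. At the end of this time $s_p<a_0$, a contradiction. ∎

The two failures have different mechanisms. In case (A), repeated spiking gradually depletes the positive feedback. In case (B), a single afterhyperpolarization removes it.

## 5 A corrected geometric picture

A slow inward current with a low activation threshold can satisfy (O1) and violate (O2). This happens for the parameters of [2], where $S_p'/S_n'$ is decreasing at $v=-0.3$. That model is bistable in simulations, but by Theorem 1(b) the planar conditions alone cannot establish this. We now determine which section of the critical manifold should be tested for such gates.

Assume that $\mathcal P=\{p\}$. Fix $a\in(-1,1)$ and put $h_p(v)=\lambda_p(v)(S_p(v)-S_p(a))$. Define $\hat S_p(a)=S_p(a)$ and, for $j\in\mathcal N$,

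$$
\hat S_j(a)=\sup_{-1<u<a<w<1}\ \frac{h_p(w)\lambda_j(u)S_j(u)-h_p(u)\lambda_j(w)S_j(w)}{h_p(w)\lambda_j(u)-h_p(u)\lambda_j(w)} . \tag{14}
$$

The quotient is the level at which gate $j$ settles under a rapid square wave between $u$ and $w$ that holds $p$ at $S_p(a)$. It is a weighted mean of $S_j(u)$ and $S_j(w)$, and it tends to $S_j(a)$ as $u\to a$. Thus $S_j(a)\le\hat S_j(a)\le S_j(1)$.

**Theorem 2.** *Assume $\mathcal P=\{p\}$ and (O1).*

*(a) If an admissible $(I,i)$ satisfies (P1), (P3), $v_l<a$ and (9) with $\xi=\hat S(a)$, then (1) is robustly bistable.*

*(b) Suppose that $\xi_p=S_p(a)$ and that $S_j(a)\le\xi_j<\hat S_j(a)$ for some $j\in\mathcal N$. Then there is an admissible ohmic current satisfying the same hypotheses with this $\xi$, for which (1) is monostable in the singular limit.*

*Proof.* The quotient in (14) is at most $\xi_j$ exactly when

$$\frac{h_j(w)}{h_p(w)}\le\frac{h_j(u)}{h_p(u)} .$$

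In (b) this fails for some $u,w$, and Proposition 2(A) applies.

In (a) it holds for all $u<a<w$. Put $\rho_j=\inf_{u<a}h_j(u)/h_p(u)$, which is positive because $\xi_j\ge S_j(a)$ and $S_j'>0$. Then $h_j\le\rho_jh_p$ on both sides of $a$, and hence everywhere. So $\hat S(a)$ is a corner, with weights $\theta_p=1$ and $\theta_j=1/\rho_j$, and Proposition 1 applies. ∎

For constant rates, the quotient in (14) is the height of a chord of the graph of $S_j\circ S_p^{-1}$. The corrected relation between $x_j$ and $p$ is then the least concave majorant of that graph, whatever the time constants. If the graph is concave, we recover the steady-state reduction. If it is convex, we obtain a straight line. With two gates, the section is then a plane, the type of constraint that [2] associates with the Hindmarsh–Rose model [9].

## 6 Connections with phase portrait analysis

For ordered gates, Theorem 1 gives a bistable range of currents that is computed from $J$ alone. Suppose that $i_\infty'<0$ on an interval $(v_1,v_2)$, with $-1<v_1<v_2<1$, and that $i_\infty'>0$ outside its closure. Put

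$$
i_{SN}=i_\infty(v_1),\qquad i_B=\min_{v_1\le a\le1}\ \max_{-1\le v\le a}J(v,a). \tag{15}
$$

**Corollary.** *Let the gates be ordered. Then (1) is robustly bistable at every admissible $i\in(i_B,i_{SN})$ for which $g>0$ at the lowest fixed point and $g<0$ at the highest. Under (S1) or (S2) it is rest-spike bistable. Moreover, $i_B<i_{SN}$ if $J(v,v_1)<i_{SN}$ for all $v<v_1$ and*

$$
\sum_j\partial_jI\big(v_1,S(v_1)\big)\,S_j'(v_1)<0 . \tag{16}
$$

*Proof.* A minimizing $a$ in (15) satisfies $i_\infty(a)\le i_B<i<i_\infty(v_1)$. It therefore lies between the middle and the highest fixed point, and (P1)–(P3) follow.

Since $i_\infty'(v_1)=0$, inequality (16) says that $g(v_1)>0$. For $a$ slightly above $v_1$, the inner maximum in (15) is then attained at $v=a$. Its value is $i_\infty(a)<i_{SN}$. ∎

Inequality (16) is the criterion for regenerative excitability in [7], evaluated at the saddle-node. Under the hypotheses of the corollary, this local inequality produces a global bistable range in any dimension.

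The transcritical bifurcation also appears in (15). Suppose that the minimum is attained at an interior $a$, with a unique maximizer $v\in(-1,a)$. Then $J_v=J_s=0$ at $(v,a)$, which are the transcritical conditions of [2, 5]. The transcritical current of the section thus bounds a guaranteed bistable range of the full model. The actual range may extend further.

Finally, consider circuits of the type used in [12], with an instantaneous fast element and without ultraslow adaptation. Here $S_j(v)=v$, the rates are constant, and $I=c(v)+\sum_jf_j(x_j)$. Condition (S2) holds. The gates are ordered exactly when no slow negative-conductance element is faster than a slow positive-conductance element.

Suppose that this is so. Suppose also that $c'<0$ on $(V_1,V_2)$ and $c'>0$ outside its closure, and that $v_1<V_1<v_2<V_2$, as prescribed in [12]. Taking $a\in[V_1,V_2]$ in (15) shows that the circuit is rest-spike bistable for every admissible current with

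$$
c(V_1)+\min_{V_1\le s\le V_2}\sum_jf_j(s)\ <\ i\ <\ \min\{i_\infty(v_1),\,i_\infty(V_2)\}.
$$

The slow time constants need not be matched.

## 7 Conclusions

For models with one fast variable and first-order slow gates of fixed sign, the planar test for bistability is valid for all admissible currents exactly when the gates are ordered. The reason is an invariant cone whose vertex lies on the planar section. With a single positive-feedback gate that is the slowest, formula (14) gives the best position of this vertex for arbitrary activation curves.

The results have limits. We have not shown that the oscillating attractor is a limit cycle, and we have proved that it contains fast spikes only for ordered gates under (S1) or (S2). The monostable examples use a designed fast current and nonlinear conductances, so they do not decide the behavior of a given unordered model. We also do not claim that a model failing the planar test is monostable.

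## Appendix A. Fixed points of the monostable example

We verify the properties of (12) used in Section 4.3, for small $\eta$.

*The resting state.* On $R$ we have $\beta\ge\bar\beta/2$, so $f_\pm>0$. Only the lower branch $v=V(x)=u+o(1)$ exists there. Hence $R$ is positively invariant for singular trajectories. Fix $0<r<\min\{a_0-u,\,1+u\}$. Every singular trajectory in $R$ enters the positively invariant rectangle

$$U=\{|s_n-u|\le r,\ |s_p-u|\le r\}.$$

On $U$ we have $\nabla_xI=O(1)$. The equation $I=0$ gives $e^{(u-V)/\eta}\ge L\ge1$, so $I_v\ge1/\eta-O(1)$ and $\nabla V=O(\eta)$. The Jacobian of the reduced vector field is therefore

$$-\operatorname{diag}\big(\lambda_n(V),\lambda_p(V)\big)+O(\eta).$$

The flow contracts $U$ to an exponentially stable fixed point $e_l$, with $v_l<a$. At this point $g\ge1/\eta-O(1)$ and $i_\infty'=g+O(1)$, which gives (P1). By (F), $e_l$ attracts a neighborhood independent of $\varepsilon$.

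*Condition (9).* At $\xi$ we have $\beta=o(1)$ and $(1+u)\alpha>1$. So there is a fixed $u'\in(-1,u)$ such that $L(\cdot,\xi)$ is negative and bounded away from zero on $[u',a]$. On this interval $W\le o(1)$. On $[-1,u']$, $W\to-\infty$ uniformly while $L$ is bounded. Thus (9) holds.

*Condition (P3).* On $[a,1]$,

$$i_\infty(v)=e^{(v-w)/\eta}+1-m(v)+o(1),\qquad m(v)=(1+v)\,\alpha(S_n(v)),$$

with the error small in $C^1$. The function $m$ is strictly log-concave, exceeds $1$ on $[a,a_1]$, and is below $1$ at $a_2$. It therefore crosses $1$ exactly once in $[a,1]$, with negative slope, at a point of $(a_1,a_2)$. The exponential term is $C^1$-small on $[a,a_2]$ and positive beyond. Hence $i_\infty$ has a unique zero $v_h$ in $[a,1]$, with $i_\infty'(v_h)>0$ and $g(v_h)=-\alpha+o(1)<0$.

## Appendix B. Almost every singular trajectory is regular

Let $X(v,x)$ be the vector field of the gates, and put

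$$Q=\nabla_xI\cdot X=-\alpha'(n)(1+v)X_n+\beta'(p)(1-v)X_p .$$

Folded singularities are the fold points with $Q=0$. We write $y\asymp z$ when $y/z$ lies between positive constants independent of $\eta$.

*Tangencies are finite in number.* The folds project to $\Gamma_\pm=\{f_\pm=0\}$. Since $\partial_nf_\pm>0>\partial_pf_\pm$, these are connected analytic arcs. They are compact and disjoint, so jump times cannot accumulate.

Along either arc, consider $\nabla f_\pm\cdot X(v,x)$, where $v$ is either the fold voltage or the voltage of the opposite branch. Both functions are analytic. Neither vanishes at the point of the arc with $s_p=a$. Indeed, $\beta'$ is exponentially small there, while $s_n$ is near $a_1$ or $a_2$, so that $|X_n|\asymp1$. Hence there are finitely many folded singularities, and the reduced flow is tangent to each curve of landing points at finitely many points.

*Types of folded singularities.* On the folds $\beta<\bar\beta/4$. It follows that $s_p>a_0$, $-\beta'\asymp\beta/\eta$ and $\beta''\asymp\beta/\eta^2$.

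At a folded singularity, $\beta'X_p=O(1)$. If $s_p\le a$, then $|X_p|\asymp1$ and $\beta=O(\eta)$. If $s_p\ge a$, then $\beta$ and $\beta'$ are exponentially small. In either case (13) places $s_n$ near $a_1$ or $a_2$. So $|X_n|\asymp1$, and $Q=0$ gives $|\beta'X_p|\asymp1$. This excludes $s_p\ge a$ and yields $\beta\asymp\eta$. Consequently

$$q:=\nabla_xQ\cdot X=\beta''(1-v)X_p^2+O(1)\asymp1/\eta .$$

The desingularized flow on the critical manifold is $v'=-Q$, $x'=I_vX$. At a folded singularity, the tangent plane is spanned by $(1,0)$ and $(0,X)$. In this basis the linearization is

$$
\begin{pmatrix}-Q_v&-q\\ I_{vv}&\nabla_xI_v\cdot X\end{pmatrix}.
$$

Its diagonal entries are $O(1)$, and $\pm I_{vv}\asymp1/\eta$ at $v_\pm$. On the lower fold the determinant is negative, so the singularity is a saddle and is reached by finitely many orbits. On the upper fold the eigenvalues are not real, so no orbit reaches the singularity without first crossing the fold.

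*The exceptional set is null.* Call a fold point exceptional if it is a folded singularity, or if the singular trajectory from it later reaches one. Every fold point is reached by finitely many orbits on its attracting branch. Each such orbit contains at most countably many landing points, because it crosses the landing curve transversally except at finitely many points. Induction on the number of jumps shows that there are at most countably many exceptional points.

The initial conditions leading to them lie on fast fibers over countably many curves, and so form a null set. We also discard the middle branch and the fibers over $\Gamma_\pm$. Every remaining initial condition has a regular singular trajectory.

*Perturbation.* We use the classical result that solutions converge as $\varepsilon\to0$, at every fixed positive time other than a jump time, to a singular trajectory made of normally attracting segments and finitely many nondegenerate jumps [11, 15]. Nondegeneracy means $I_{vv}\ne0$ and $Q\ne0$ at the fold, with landing on a normally attracting branch. These conditions hold for our regular singular trajectories.

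By Section 4.3 and Appendix A, each such trajectory enters, after finitely many jumps, the interior of the fixed neighborhood attracted by $e_l$. The solution of (1) with the same initial condition does so too for all small $\varepsilon$, and then converges to $e_l$. This completes the proof of Proposition 2.
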